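# Matching Exit-Time Bounds for Model Predictive Path Integral Control of Linear-Quadratic Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long Model Predictive Path Integral (MPPI) control, with $M$ Gaussian samples per step, keeps a linear system in a ball of radius $r$. The setting is unconstrained linear-quadratic control with the Riccati terminal cost, a nonzero LQR gain, fixed MPPI tuning, and Gaussian process noise truncated at level $\bar w$. Yoon and Kim predicted that bounded noise permits an infinite-horizon invariance guarantee. We show that it does not, and we bound the logarithm of the mean exit time from both sides, uniformly in $M$ and in large $r$.

First, for fixed $\bar w$ and any horizon of at least two, no way of padding the receding-horizon shift achieves more than order $Mr+\sqrt M r^2$. Padding with the LQR input attains this order. The order $Mr^2$ suggested by the Monte Carlo rate is therefore out of reach for the shift.

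Second, a linear warm start attains order $Mr^2$ if a certain joint spectral radius is below one. If that radius exceeds one, and the loop is stable both without updates and with infinitely many samples, the order is $r^2+Me^{-\Theta(\bar w^2)}$. We also treat unstable plants under bounded or zero-padded warm starts. For linear warm starts that are stable without updates, we find the exact large-$r$ exponent for every $M$.

## I. Introduction

MPPI control [2] perturbs a nominal input sequence $M$ times and averages the results with weights that decrease exponentially in their cost. It applies the first input of the average, and a warm start produces the next nominal sequence. Since the samples are redrawn at every step, a controller that runs long enough will meet very unlucky batches.

A stability certificate must therefore relate the sample count $M$, the radius $r$ of the certified region, and the operating time $T$. If the sampling error acted like Gaussian noise of size $M^{-1/2}$, the state would leave the region after time $\exp\Theta(Mr^2)$. We give a condition under which this is true, and we find the laws that replace it for the usual warm starts.

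### A. Prior Work and the Remaining Gap

**Finite-sample certificates.** Yoon and Kim [1] analyze MPPI as a perturbation of the linear-quadratic regulator (LQR), with an $O(M^{-1/2})$ error whose constant depends on the region. They extend the approach to nonlinear plants in [3]. Lei, Nešić and Pu [4] prove practical recurrence and note that inaccurate updates cannot be excluded forever.

The closest result is due to Yan [5]. For noise-free linear-quadratic problems with a linear warm start and a stable infinite-sample loop, the probability of leaving a given sublevel set within $T$ steps is $O(T/M)$. Yan also observes that all samples may fall in one small ball, an observation we use below. These works give no matching converse.

**Known obstructions.** Pan et al. [6] show that finding a low-cost plan for an unstable plant can take exponentially many samples in the horizon. Ito, Honda and Wasa [7] show that too small a sampling covariance fails to stabilize an unstable plant, even with infinitely many samples. Our main obstructions occur at a fixed horizon, and already on stable plants.

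**Suboptimal MPC.** Scokaert, Mayne and Rawlings [8] and Allan et al. [9] study controllers that may return any plan no worse than the warm start. Their stability theory needs an extra condition tying the plan to the size of the state. We show that the same set-valued dynamics, without that condition, govern the rare excursions of MPPI.

**Rare events.** Estimating an exit time by its likeliest escape path is the method of Freidlin and Wentzell [10]. Jung [11] applies it to Gaussian autoregressions, which is essentially the case $M=1$ here. We also use the joint spectral radius [12] and a variant of Barabanov's extremal norm [13].

**The open problem.** Remark 10 of [1] predicts that, under bounded noise, the state stays in a large sublevel set forever with high probability. It leaves two tasks open: the bounded-noise theory, and the dependence on the truncation level. We address both.

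### B. Contributions

Let $\tau_r$ be the exit time from the ball of radius $r$, and let $N$ be the planning horizon. The assumptions of Section II apply throughout.

1. **The limit of the shift (Theorem 1).** For $N\ge2$ and fixed $\bar w$, every padding rule, even a nonlinear or history-dependent one, satisfies
$$\log\mathbb E\tau_r\le C(Mr+\sqrt M r^2)$$
for all $M$ and all $r\ge r_0$. LQR padding attains this order.

2. **Linear warm starts and truncation (Theorem 2).** We define a *descent radius* $\rho_*$, which depends on neither the temperature nor the sampling covariance. For $r\ge r_0(1+\bar w)$, the order is $Mr^2$ if $\rho_*<1$, and at most $r^2+Me^{-c\bar w^2}$ if $\rho_*>1$. For an exponentially unstable plant with a bounded or zero-padded warm start, it is at most $\log\log r+\log M+Me^{-c\bar w^2}$. Under the stability conditions in the theorem, the last two bounds are attained up to their constants.

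3. **An exact exponent (Theorem 3).** If a linear warm start gives a stable loop without updates, then $r^{-2}\log\mathbb E\tau_r$ converges for each $M$ and $\bar w$. The limit is the value of a deterministic control problem and does not depend on the temperature.

4. **Saturation (Proposition 1).** With the bounded warm start and input saturation allowed in [1], infinite-horizon invariance is possible exactly when the plant is already stable.

The proofs rest on an asymmetry. Making a plan substantially worse than the nominal one requires nearly all samples to be unusual. Selecting a harmful plan among those that improve on the nominal one requires only a few outliers, because they take almost all the weight. Under the shift, such outliers can keep postponing a large error to the end of the plan and then release it at once.

## II. Problem Formulation

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
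A plan $U=(U_{[0]},\dots,U_{[N-1]})\in\mathbb R^d$, where $d=mN$, has predicted states $\hat x_0=x$ and $\hat x_{i+1}=A\hat x_i+BU_{[i]}$. Its cost is
$$J(x,U)=\sum_{i<N}\big(\hat x_i^\top Q\hat x_i+U_{[i]}^\top RU_{[i]}\big)+\hat x_N^\top P\hat x_N .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\rho(\cdot)$ for the spectral radius.

**Assumption 1 (Riccati Terminal Cost).** We have $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. The matrix $P$ is the stabilizing solution of the discrete algebraic Riccati equation. With $H=R+B^\top PB$, the gain $K=H^{-1}B^\top PA$ is nonzero.

In particular, $A_{\rm cl}=A-BK$ is Schur, meaning $\rho(A_{\rm cl})<1$.

**Assumption 2 (Sampling).** Given the nominal plan $\bar U_k$, MPPI draws $M$ fresh independent plans from $\mathcal N(\bar U_k,I_N\otimes\Sigma_\epsilon)$, with $\Sigma_\epsilon\succ0$. Their average with weights proportional to $e^{-J/\lambda}$, $\lambda>0$, is $U_k$. The input $u_k$ is the first block of $U_k$.

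**Assumption 3 (Truncated Noise).** The $w_k$ are i.i.d. and independent of the sampling perturbations. Their law is $\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$, conditioned on $|w|\le\bar w<\infty$. The value $\bar w=0$ means no noise.

We start from $x_0=0$, $\bar U_0=0$ and set $\tau_r=\inf\{k:|x_k|>r\}$.

**Residual coordinates.** The *residual* $v\in\mathbb R^d$ of a plan has blocks $v_{[i]}=H^{1/2}(U_{[i]}+K\hat x_i)$. Completing the square with the Riccati equation at each stage gives
$$J(x,U)=x^\top Px+|v|^2,\qquad v=Fx+GU .$$
Here $F\ne0$ has blocks $H^{1/2}KA^i$. The matrix $G$ is block triangular with diagonal blocks $H^{1/2}$, so it is invertible.

Let $y_k=Fx_k+G\bar U_k$ be the nominal residual. The sampled plans have residuals $y_k+\xi_k^j$, where the *samples* $\xi_k^j$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma=G(I_N\otimes\Sigma_\epsilon)G^\top$. The residual of $U_k$ is
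$$v_k=y_k+e_k,\qquad e_k=\sum_j\omega_j\xi_k^j,\qquad \omega_j\propto e^{-|y_k+\xi_k^j|^2/\lambda},\quad \sum_j\omega_j=1. \tag{2}$$
The plant becomes
$$x_{k+1}=A_{\rm cl}x_k+Dv_k+w_k,\qquad D=(BH^{-1/2},0,\dots,0)\ne0 . \tag{3}$$
With infinitely many samples, $v_k$ is replaced by $\Gamma y_k$, where $\Gamma=(I+2\Sigma/\lambda)^{-1}$. This is the mean of the Gaussian law obtained by reweighting $\mathcal N(y_k,\Sigma)$ with $e^{-|v|^2/\lambda}$.

**Definition 1 (Warm Starts).**

- A *shift* sets $\bar U_{k+1}=(U_{k,[1]},\dots,U_{k,[N-1]},\pi_k)$, where the *pad* $\pi_k$ is any measurable function of the history. The *zero pad* is $\pi_k=0$. The *LQR pad* is $\pi_k=-K\hat x_N$, with $\hat x_N$ predicted from $(x_k,U_k)$.
- A *linear warm start* sets $\bar U_{k+1}=W_xx_k+W_UU_k+o_k$. The offset $o_k$ is any history-dependent vector bounded by a fixed constant. The warm start is *bounded* if $W_x=0$ and $W_U=0$.

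Linear warm starts include the zero and LQR pads, the rules of [5], and the projected rule of [1, Assumption 5], which is bounded. For any shift,
$$y_{k+1}=\big(v_{k,[1]},\dots,v_{k,[N-1]},\,H^{1/2}(\pi_k+K\hat x_N)\big)+Fw_k . \tag{4}$$

**Constants.** The positive constants $c,C,r_0$ may change from line to line. They may depend on the plant, cost, $N$, $\lambda$, $\Sigma_\epsilon$, $\Sigma_w$ and the parameters of a linear warm start. They do not depend on $M$, $r$, $T$ or $\bar w$, unless that quantity is declared fixed. The symbol $\asymp$ means equality up to such constants, and $\psi(\ell)$ denotes any function of the form $C\ell^2+CMe^{-c\ell^2}$.

For some $\theta>0$ and all $u$, a sample $\xi$ satisfies
$$\mathbb Ee^{\theta|\xi|^2}\le2,\qquad \mathbb P(|\xi-u|\le1)\ge e^{-C(1+|u|^2)}. \tag{5}$$
Truncation makes $|w_k|$ stochastically smaller and raises its density inside the ball. Hence (5) also holds for $w_k$, the second bound whenever $u=0$ or $|u|+1\le\bar w$.

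**Two ways to bound $\tau_r$.** We call an exponent $\Lambda$ *certified* if $\mathbb P(\tau_r\le T)\le Te^{-\Lambda}$ for all $T$. Summing the tail then gives $\mathbb E\tau_r\ge e^\Lambda/2$.

An event has *price* at most $\Lambda$ if its conditional probability given the past is at least $e^{-\Lambda}$. Suppose that from every history we can prescribe events $E_i$ for at most $L$ successive steps that together force an exit. Suppose also that their possibly history-dependent prices $\Lambda_i$ total at most $\Lambda$ whenever all the events occur. The tower property gives $\mathbb E\prod_i\mathbf 1_{E_i}e^{\Lambda_i}\ge1$, so each attempt succeeds with probability at least $e^{-\Lambda}$. Therefore
$$\mathbb E\tau_r\le Le^\Lambda . \tag{6}$$

## III. Main Results

### A. One MPPI Update

In Lemmas 1–3 we drop the time index. Put $a=M^{-1}\sum_j|\xi^j|$ and $b=\max_j|\xi^j|$.

**Lemma 1 (Deterministic Bounds).** *We have $|e|\le b$ and $|v|\le|y|+a$. If at least $M'>0$ samples satisfy $|y+\xi^j|\le t$, then $|v|^2\le t^2+\lambda\log(M/M')$.*

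*Proof.* The first bound is convexity. Let $t_j=|y+\xi^j|$. The sequences $\omega_j$ and $t_j$ are oppositely ordered, so Chebyshev's sum inequality gives
$$|v|\le\sum_j\omega_jt_j\le M^{-1}\sum_jt_j\le|y|+a.$$
With $Z=\sum_je^{-t_j^2/\lambda}\ge M'e^{-t^2/\lambda}$, we also have
$$|v|^2\le\sum_j\omega_jt_j^2=-\lambda\sum_j\omega_j\log\omega_j-\lambda\log Z\le\lambda\log(M/Z).\qquad\blacksquare$$

**Lemma 2 (Typical Updates).**

*(a) $\mathbb P(|v-\Gamma y|>1)\le C\exp(-cMe^{-C|y|^2})$.*

*(b) For each $s>0$ there are $c_s,h_s>0$ such that $\mathbb P(|v|>|y|-s)\le e^{-c_sM}$ whenever $|y|\ge h_s$.*

*Proof.* (a) We follow [1, Lemma 2] and track the dependence on $y$. The weights $g_j=e^{-|y+\xi^j|^2/\lambda}\in(0,1]$ have mean $\bar g\ge ce^{-C|y|^2}$. The vectors $g_j(y+\xi^j-\Gamma y)$ have mean zero and norm at most $C+|y|$.

If $|v-\Gamma y|>1$, then either the average weight is below $\bar g/2$, or the average of these vectors has norm above $\bar g/2$. Hoeffding's inequality, applied coordinatewise, bounds the probability by $(2d+1)\exp(-cM\bar g^2/(1+|y|)^2)$.

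(b) By (5), a sample lies within distance 1 of $-(s+2)y/|y|$ with probability at least some $p_s>0$. By Hoeffding's inequality, at least $p_sM/2$ samples do so, except with probability $e^{-Mp_s^2/2}$. For large $|y|$, Lemma 1 then gives
$$|v|^2\le(|y|-s-1)^2+\lambda\log(2/p_s)\le(|y|-s)^2.\qquad\blacksquare$$

The next lemma contains the asymmetry described in the introduction.

**Lemma 3 (Steering the Update).** *Let $v^\circ\in\mathbb R^d$ be a target.*

*(a) If $s\ge1$ and $|v^\circ|\le|y|+s$, the event $|v-v^\circ|\le2$ has price at most $C(|y|^2+Ms^2)$.*

*(b) Fix $\varepsilon\in(0,1)$. If $\ell\ge\ell_0$, $|v^\circ-y|\le\ell$ and $|v^\circ|\le|y|-\varepsilon\ell$, the same event has price at most $\psi(\ell)$. Here $\ell_0$ and the constants in $\psi$ may depend on $\varepsilon$.*

*Proof.* We place the first $M'$ samples within distance 1 of $v^\circ-y$ and call them outliers. It suffices that the total weight of the other samples, times their largest distance from $v^\circ-y$, is at most 1. Write $h=|y|$.

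(a) Let $h_0\ge1$ be a large constant. If $h\le h_0$, take $M'=M$, at price $CMs^2$ by (5).

Otherwise take $M'=\lceil M/h^2\rceil$, and place the other samples within distance 1 of $(s+3)y/h$. Their residuals have norm at least $h+s+2$, while those of the outliers have norm at most $h+s+1$. Their total weight is therefore at most $h^2e^{-2(h+s)/\lambda}$, and their distance from $v^\circ-y$ is at most $2(h+s)+4$. The product is at most 1 if $h_0$ is large. The price is at most
$$C(1+M/h^2)(h+s)^2+CMs^2\le C(h^2+Ms^2).$$

(b) Put $\kappa=\varepsilon^2/(32\lambda)$ and $M'=\lceil Me^{-\kappa\ell^2}\rceil$. Require only that the other samples have norm at most $\varepsilon\ell/2$. For large $\ell$, this requirement has price at most $4Me^{-\theta\varepsilon^2\ell^2/4}$ by (5).

Their residual norms exceed those of the outliers by at least $\varepsilon\ell/2-1\ge\varepsilon\ell/4$. Their total weight is thus at most $(M/M')e^{-2\kappa\ell^2}\le e^{-\kappa\ell^2}$, and their distance from $v^\circ-y$ is at most $2\ell$. The product is at most 1 for large $\ell$. The outliers have price at most $CM'\ell^2\le\psi(\ell)$. $\blacksquare$

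**Lemma 4 (Releasing a Large Residual).** *There is $C_0$ such that, for any warm start, if $r\ge1+\bar w$ and $|y_k|\ge C_0r$, the event $|x_{k+1}|>r$ has price at most $\psi(r)$.*

*Proof.* Let $t=C_0r$, and choose a unit vector $u$ with $|Du|=\|D\|$. Both targets
$$v^\pm=(1-t/|y_k|)\,y_k\pm tu/2$$
satisfy Lemma 3(b) with $\ell=2t$ and $\varepsilon=1/4$. For one sign, $|A_{\rm cl}x_k+Dv^\pm|\ge\|D\|t/2$. Steering to that target gives $|x_{k+1}|\ge\|D\|(t/2-2)-\bar w$, which exceeds $r$ if $C_0$ is large. $\blacksquare$

### B. The Receding-Horizon Shift

**Theorem 1 (Optimal Exit Law for the Shift).** *Let $N\ge2$ and fix $\bar w$. For all $M\ge1$ and $r\ge r_0$:*

*(i) Every shift satisfies $\log\mathbb E\tau_r\le C(Mr+\sqrt M r^2)$, with constants independent of the pad.*

*(ii) With the LQR pad, the exponent $c(Mr+\sqrt M r^2)$ is certified. Hence*
$$\log\mathbb E\tau_r\asymp Mr+\sqrt M r^2 .$$

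*Proof.* Put $f=\|F\|\bar w$.

*Proof of (i).* Let $s=2(2+f)+r/\sqrt M$, and fix a unit vector $u\in\mathbb R^m$. While $|y_k|<C_0r$, use Lemma 3(a) to steer to
$$v^\circ=\big(0,\dots,0,(|y_k|+s)u\big).$$
This target puts the entire residual in the last block. Since $N\ge2$, that block survives the shift (4), whatever the pad. Thus
$$|y_{k+1}|\ge|y_k|+s-2-f\ge|y_k|+s/2 .$$

Since $s\le Cr$, we reach $|y_k|\ge C_0r$ in at most $Cr/s$ steps. Each has price at most $C(r^2+Ms^2)\le CMs^2$. Lemma 4 then forces an exit. The total price is at most
$$CMrs+\psi(r)\le C(Mr+\sqrt M r^2),$$
and (6) applies with $L\le Cr$.

*Proof of (ii).* Let $S$ be the block shift with zero fill, so that $\|S\|\le1$ and $S^N=0$. With the LQR pad, (4) reads $y_{k+1}=Sv_k+Fw_k$. Put $h_k=|v_k|$, and set all quantities with negative time index to zero. Lemma 1 gives
$$h_k\le h_{k-1}+a_k+f,\qquad h_k\le\sum_{k-N<i\le k}b_i+Nf . \tag{7}$$
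By (3) and the stability of $A_{\rm cl}$, the event $\tau_r\le T$ implies $h_k\ge cr$ for some $k<T$. It therefore suffices to show that, for all $t$ above a constant,
$$\mathbb P(h_k\ge t)\le\exp\big(-c(Mt+\sqrt M t^2)\big). \tag{8}$$

*Large excursions.* Suppose $t\ge C_1\sqrt M$, with $C_1$ large. Put $L=\lceil\sqrt M\rceil$, so that $(L+N)f\le t/4$, and let
$$X=\sum_{k-L-N<i\le k}\ \sum_j|\xi_i^j|^2 .$$
On the event $h_k\ge t$ there are two possibilities.

- Some $i\in(k-L,k]$ has $h_i\le t/2$. The first inequality in (7) gives $\sum_{k-L<l\le k}a_l\ge t/4$. By Cauchy–Schwarz, $X\ge Mt^2/(16L)$.
- Every $i\in(k-L,k]$ has $h_i>t/2$. The second inequality gives $\sum_{i-N<l\le i}b_l^2\ge t^2/(16N)$ for each such $i$. Summing over $i$ yields $X\ge Lt^2/(16N^2)$.

In both cases $X\ge c\sqrt M t^2$. By (5) and Markov's inequality,
$$\mathbb P(h_k\ge t)\le2^{M(L+N)}e^{-c\sqrt M t^2}.$$
Since $M(L+N)\le CM^{3/2}$, this proves (8) when $C_1$ is large enough.

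*Moderate excursions.* Suppose $t<C_1\sqrt M$. Since $t$ is large, we may assume that $M$ exceeds any given constant.

The increment $Y=|y_{k+1}|-|y_k|$ always satisfies $Y\le a_k+f$. Apply Lemma 2(b) with $s=f+1$. If $|y_k|\ge h_s$, then $Y\le-1$ except with conditional probability $e^{-c_sM}$. For a small constant $\eta>0$, Cauchy–Schwarz gives
$$\mathbb E[e^{\eta MY}\mid\text{past}]\le e^{-\eta M}+e^{-c_sM/2}\big(\mathbb Ee^{2\eta(|\xi|+f)}\big)^{M/2}\le e^{-\eta M}+e^{-c_sM/4}\le\tfrac12 .$$
If $|y_k|<h_s$, the conditional mean of $e^{\eta M|y_{k+1}|}$ is at most $e^{CM}$. Induction gives $\mathbb Ee^{\eta M|y_k|}\le2e^{CM}$ for all $k$.

Now $h_k\le|y_k|+a_k$, and $a_k$ is independent of $y_k$. Hence $\mathbb P(h_k\ge t)\le e^{CM-\eta Mt}$. This proves (8), because $\sqrt M t^2\le C_1Mt$ in this range. $\blacksquare$

**Remark 1.** Building a residual of size $r$ in $L$ steps has price about $Mr^2/L$. Keeping it at the end of the plan for those steps has price about $Lr^2$. The factor $\sqrt M$ comes from balancing the two at $L=\sqrt M$.

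### C. Linear Warm Starts and the Truncation Level

Let $z=(x,\bar U)$ and $\mathcal C=(F,G)$, so that $y=\mathcal Cz$. Since $U_k=G^{-1}(v_k-Fx_k)$, a linear warm start gives
$$z_{k+1}=\mathcal A_0z_k+\mathcal Dv_k+(w_k,o_k), \tag{9}$$
where
$$\mathcal A_0=\begin{pmatrix}A_{\rm cl}&0\\W_x-W_UG^{-1}F&0\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}D\\W_UG^{-1}\end{pmatrix}.$$
Write $\mathcal A_\Delta=\mathcal A_0+\mathcal D\Delta\mathcal C$. Three choices of $\Delta$ have direct meanings.

- $\mathcal A_0$ is the loop under exact MPC, and it is Schur.
- $\mathcal A_\Gamma$ is the infinite-sample loop, and it is Schur for all small $\lambda$.
- $\mathcal A_I$ is the loop without updates. If $W_x=0$, it is block upper triangular with diagonal blocks $A$ and $W_U$.

**Definition 2 (Descent Radius).** For a seminorm $p$, let
$$\mathcal Tp(z)=\max_{\|\Delta\|\le1}p(\mathcal A_\Delta z)=\max_{|v|\le|\mathcal Cz|}p(\mathcal A_0z+\mathcal Dv).$$
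The second maximum runs over all plans that cost no more than the nominal plan. Put $\sigma_k=\mathcal T^k|\cdot|$. The *descent radius* is
$$\rho_*=\lim_{k\to\infty}\Big(\max_{|z|=1}\sigma_k(z)\Big)^{1/k}.$$

This is the joint spectral radius of $\{\mathcal A_\Delta:\|\Delta\|\le1\}$. It involves neither $\lambda$ nor $\Sigma_\epsilon$.

**Lemma 5 (Survival near the Origin).** *If $\mathcal A_\Gamma$ is Schur and $r\ge r_0(1+\bar w)$, then*
$$\mathbb P(\tau_r\le T)\le CT\exp\big(-c(\log M+Me^{-C\bar w^2})\big).$$

*Proof.* Fix $q\in[0,\bar w]$. Call step $k$ bad if $|w_k|>q$ or $|v_k-\Gamma y_k|>1$. If no earlier step is bad, (9) gives $|z_k|\le C(1+q)\le r$. By Lemma 2(a),
$$\mathbb P(\tau_r\le T)\le T\big[\mathbb P(|w_0|>q)+C\exp(-cMe^{-Cq^2})\big].$$
For $q=\bar w$, the first term vanishes. For $q=\min\{\bar w,c'\sqrt{\log M}\}$ with $c'$ small, the bracket is at most $CM^{-c}$. Take the geometric mean of these two bounds. $\blacksquare$

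**Lemma 6 (Starting an Excursion).** *Fix $\ell_1\ge1$ and a seminorm $p$ for which neither $v\mapsto p(\mathcal Dv)$ nor $w\mapsto p(w,0)$ vanishes identically. For every $q\in[0,\bar w]$ and every history, the event $p(z_{k+1})\ge\ell_1+cq$ has price at most $C(q^2+Me^{-q^2})$.*

*Proof.* We use the inequality $\max_\pm p(z\pm z')\ge p(z')$. Let $q_1$ be a large constant.

If $q\ge q_1$, choose a unit vector $u$ with $p(u,0)>0$. Given the samples, place $w_k$ within distance 1 of $\pm qu/2$, with the favorable sign. This has price at most $Cq^2$ and gives $p(z_{k+1})\ge qp(u,0)/2-C\ge\ell_1+cq$.

If $q<q_1$, choose $u$ with $p(\mathcal Du)>0$. Require $|w_k|\le1$, and place all samples within distance 1 of $\pm tu$, where $t$ is a large constant and the sign is favorable. The price is at most $CM\le Ce^{q_1^2}Me^{-q^2}$. $\blacksquare$

**Lemma 7 (An Expanding Seminorm).** *If $1<\gamma_0<\rho_*$, there is a seminorm $p$ with $\mathcal Tp\ge\gamma_0p$ and $p(z)\ge c|\mathcal Cz|$. It satisfies the hypotheses of Lemma 6.*

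*Proof.* The seminorms $p_L=\max_{0\le k\le L}\gamma_0^{-k}\sigma_k$ satisfy $\mathcal Tp_L\ge\gamma_0(p_L-|\cdot|)$. Their maxima on the unit sphere tend to infinity. Divide by these maxima and apply the Arzelà–Ascoli theorem. A subsequence converges locally uniformly to a nonzero seminorm $\bar p$ with $\mathcal T\bar p\ge\gamma_0\bar p$.

No nonzero seminorm with this property vanishes on the range of $\mathcal D$. Otherwise it would satisfy $\bar p(\mathcal A_0z)\ge\gamma_0\bar p(z)$, although $\mathcal A_0$ is Schur. Choosing the direction and sign of $v$ in Definition 2 therefore gives $\mathcal T\bar p(z)\ge c|\mathcal Cz|$.

Take $p=\mathcal T\bar p$. Since $\mathcal T$ is monotone and homogeneous, $\mathcal Tp\ge\gamma_0p$. Thus $p$ does not vanish on the range of $\mathcal D$. Finally, $p(w,0)\ge c|Fw|$ and $F\ne0$. $\blacksquare$

**Theorem 2 (Exit Laws for Linear Warm Starts).** *For a linear warm start, the following hold for all $M\ge1$, $\bar w\ge0$ and $r\ge r_0(1+\bar w)$.*

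*(i) If $\rho_*<1$, the exponent $cMr^2$ is certified, and $\log\mathbb E\tau_r\asymp Mr^2$.*

*(ii) If $\rho_*>1$, then*
$$\log\mathbb E\tau_r\le C\big(r^2+Me^{-c\bar w^2}\big).$$
*If $\mathcal A_I$ and $\mathcal A_\Gamma$ are also Schur, the exponent $c(r^2+Me^{-C\bar w^2})$ is certified.*

*(iii) If $\rho(A)>1$, $W_x=0$ and $W_U$ is nilpotent, then*
$$\log\mathbb E\tau_r\le C\big(\log\log r+\log M+Me^{-c\bar w^2}\big).$$
*If $\mathcal A_\Gamma$ is also Schur, then $\log\mathbb E\tau_r\ge c(\log\log r+\log M+Me^{-C\bar w^2})$.*

*Proof of (i).* Choose $\kappa\in(\rho_*,1)$. The norm $p=\sup_k\kappa^{-k}\sigma_k$ satisfies $\mathcal Tp\le\kappa p$. By Lemma 1, $v_k$ is within distance $a_k$ of the ball $\{|v|\le|y_k|\}$. Hence $p(z_{k+1})\le\kappa p(z_k)+C(a_k+\bar w+1)$, and
$$|z_k|\le C(1+\bar w)+C\tilde a_k,\qquad \tilde a_k=\sum_{i<k}(1-\kappa)\kappa^{k-1-i}a_i .$$
Since $Ma_i^2\le\sum_j|\xi_i^j|^2$, Jensen's inequality and (5) give $\mathbb Ee^{\theta M\tilde a_k^2}\le2^M$. Thus $\mathbb P(|z_k|>r)\le2^Me^{-cMr^2}$, and a union bound gives the certificate.

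For the converse, fix $u$ with $Du\ne0$ and place all samples within distance 1 of $\pm Cru$. By (3), one of the two signs forces an exit. The price is at most $CMr^2$.

*Proof of (ii), upper bound.* Take $\gamma_0$ and $p$ from Lemma 7, and fix $\gamma\in(1,\gamma_0)$. We claim that if $t=p(z_k)\ge\ell_1$, for a large constant $\ell_1$, then the event $p(z_{k+1})\ge\gamma t$ has price at most $\psi(t)$.

Choose $v^*$ with $|v^*|\le|y_k|\le Ct$ and $p(\mathcal A_0z_k+\mathcal Dv^*)\ge\gamma_0t$. Let $\varepsilon>0$ be small.

- If $|y_k|\ge\varepsilon t$, steer to $(1-2\varepsilon)v^*$ by Lemma 3(b) with $\ell=2|y_k|$. The price is at most $\psi(t)$.
- If $|y_k|<\varepsilon t$, require $a_k\le2\mathbb E|\xi|$, which has probability at least $1/2$. Then $|v_k|\le\varepsilon t+C$ by Lemma 1.

In both cases $|v_k-v^*|\le C\varepsilon t+C$, with $C$ independent of $\varepsilon$. Require also $|w_k|\le1$. Then $p(z_{k+1})\ge(\gamma_0-C\varepsilon)t-C$. Choosing first $\varepsilon$ and then $\ell_1$ proves the claim.

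Start an excursion by Lemma 6 with $q=\bar w$, and repeat the claim until $p(z_k)\ge C_2r$. This takes at most $C\log r$ steps. The successive levels grow at least geometrically from $\ell_1+c\bar w$, so the total price is at most $C(r^2+Me^{-c\bar w^2})$.

Since $G$ is invertible, $p(z_k)\le C(|x_k|+|y_k|)$. For large $C_2$, either the state has already exited or Lemma 4 applies. Now use (6).

*Proof of (ii), lower bound.* Write (9) as $z_{k+1}=\mathcal A_Iz_k+\mathcal De_k+(w_k,o_k)$. We have $|e_k|\le b_k$ and $\mathbb Ee^{\theta b_k^2}\le2M$. The averaging argument of part (i), with $b_k$ in place of $a_k$, gives
$$\mathbb P(|z_k|>r)\le2Me^{-cr^2}. \tag{10}$$
This uses only that $\mathcal A_I$ is Schur. Hence $\mathbb P(\tau_r\le T)\le2TMe^{-cr^2}$.

Take a weighted geometric mean of this bound and Lemma 5. If this bound receives a small enough weight, the factor $M^{-c}$ from the lemma absorbs the factor $M$. Increasing $r_0$ absorbs the remaining constant.

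*Proof of (iii), upper bound.* Choose a complex unit vector $\phi$ with $\phi^*\mathcal A_I=\mu\phi^*$ and $|\mu|>1$. Put $p(z)=|\phi^*z|$. The state component of $\phi$ is nonzero because $W_U$ is nilpotent, and $\phi^*\mathcal D\ne0$ because $\mathcal A_0$ is Schur. For any $q\in[0,\bar w]$, Lemma 6 therefore brings $p$ to at least $\ell=\ell_1+cq$.

Fix $\gamma\in(1,|\mu|)$. At the subsequent steps $i=0,1,\dots$, require all samples and the noise to have norm at most $\varepsilon\ell\gamma^i$. Choose $\varepsilon$ small and then $\ell_1$ large. Induction gives $p\ge\ell\gamma^i$ after $i$ steps. By (5), the total price of these requirements is at most
$$CM\sum_{i\ge0}e^{-\theta\varepsilon^2\ell^2\gamma^{2i}}\le CMe^{-cq^2}.$$

For $i\ge d$, nilpotence gives $|\bar U|\le C\varepsilon\ell\gamma^i+C\le\ell\gamma^i/2$, so $|x|\ge\ell\gamma^i/2$. By (6),
$$\mathbb E\tau_r\le C\log r\cdot\exp\big(C(q^2+Me^{-cq^2})\big).$$
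Take $q=\min\{\bar w,\sqrt{(\log M)/c}\}$.

*Proof of (iii), lower bound.* Lemma 1 and (5) give $\mathbb E|z_{k+1}|\le C(1+\mathbb E|z_k|)$. Hence $\mathbb P(\tau_r\le k)\le C^k/r$ and $\mathbb E\tau_r\ge c\log r$. Take the geometric mean with the lower bound on $\mathbb E\tau_r$ implied by Lemma 5, and increase $r_0$. $\blacksquare$

**Remark 2 (Effect of Truncation).** In case (i), the truncation level only sets the smallest admissible radius. Under the full hypotheses of (ii) or (iii), it discounts the sample count by $e^{-\Theta(\bar w^2)}$. For $\bar w\le c\sqrt{\log M}$, the mean exit time is at least $e^{c\sqrt M}$. For $\bar w\ge C\sqrt{\log M}$, the sample count disappears from the order in (ii), and the mean exit time in (iii) is polynomial in $M$ and $\log r$.

### D. The Exact Exponent at a Fixed Sample Count

Write $|\xi|_\Sigma^2=\xi^\top\Sigma^{-1}\xi$, and define
$$g(y,e)=\min\{|\xi|_\Sigma:\ |y+\xi|\ge|y+e|\}.$$
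This measures how unusual a sample must be in order not to beat $e$. It vanishes exactly when $e$ does not increase the cost.

The function $g$ is positively homogeneous. It is also Lipschitz: if $\xi$ is feasible for $(y,e)$, moving it radially away from $-y'$ by $2|y-y'|+|e-e'|$ makes it feasible for $(y',e')$.

For a finite sequence $\mathbf e=(e_i)$, let $\tilde z_0=0$ and $\tilde z_{i+1}=\mathcal A_I\tilde z_i+\mathcal De_i$. Put
$$\mathcal I(\mathbf e)=\Big(\sum_i\big[\,|e_i|_\Sigma^2+(M-1)\,g(\mathcal C\tilde z_i,e_i)^2\big]\Big)^{1/2}.$$
Let $\nu_M$ be the infimum of $\mathcal I$ over sequences whose final plant state has norm at least 1.

**Theorem 3 (Exact Large-Radius Exponent).** *Fix $M$, $\bar w$ and a linear warm start with $\mathcal A_I$ Schur. Then*
$$\lim_{r\to\infty}r^{-2}\log\mathbb E\tau_r=\nu_M^2/2 .$$

*Proof.* Fix a small $\varepsilon>0$. Terms written $O(\cdot)$ may depend on $\varepsilon$, but $C$ does not.

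*Upper bound.* Choose a sequence $(e_i)$ whose final plant state has norm strictly above 1, and vectors $\xi_i'$ with $|\mathcal C\tilde z_i+\xi_i'|>|\mathcal C\tilde z_i+e_i|$, such that
$$\sum_i\big[\,|e_i|_\Sigma^2+(M-1)|\xi_i'|_\Sigma^2\big]\le\nu_M^2+\varepsilon .$$
Start with $z$ in a fixed ball. At step $i$, place one sample within distance 1 of $re_i$ and the others within distance 1 of $r\xi_i'$. By induction, the state is $r\tilde z_i+O(1)$, the other samples have weight exponentially small in $r^2$, and the update is $re_i+O(1)$. For large $r$, this forces an exit at price $(\nu_M^2+\varepsilon)r^2/2+O(r)$.

In a norm contracted by $\mathcal A_I$, the conditional mean of the norm of $z$ decreases by at least 1 per step outside a large fixed ball. By optional stopping, an attempt and the following return to that ball take $O(1)$ steps in conditional expectation. Repeating attempts bounds the limit superior by $(\nu_M^2+\varepsilon)/2$.

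*Lower bound.* We bound $\mathbb P(|x_k|>r)$ uniformly in $k$. Let $k_0=\max\{0,k-L\}$, with $L$ depending only on $\varepsilon$ and the fixed data, and put
$$\Xi^2=\sum_{k_0\le i<k}\sum_j|\xi_i^j|_\Sigma^2.$$
By (10), $|z_{k_0}|\le Cr$ except with probability $e^{-\nu_M^2r^2}$. Suppose that this holds and that $|x_k|>r$.

If $|z_i|>\varepsilon r$ throughout $[k_0,k)$, then $k-k_0=L$. Stability of $\mathcal A_I$ in $\ell^2$ gives $\varepsilon r\sqrt L\le C(r+\Xi+\sqrt L)$. For large $L$ and then large $r$, this implies $\Xi\ge\nu_Mr$.

Otherwise, choose $l\in[k_0,k)$ with $|z_l|\le\varepsilon r$, and let $\mathbf e=(e_l,\dots,e_{k-1})$. Its response $\tilde z$ differs from $(z_l,\dots,z_k)$ by at most $C\varepsilon r+O(1)$ in $\ell^2$. By homogeneity,
$$\mathcal I(\mathbf e)\ge(\nu_M-C\varepsilon)r-O(1).$$
At each step, some sample has $|\xi_i^j|_\Sigma\ge|e_i|_\Sigma$, by convexity. By Lemma 1 with $M'=1$, every sample has $|y_i+\xi_i^j|\ge|v_i|-\sqrt{\lambda\log M}$, and hence $|\xi_i^j|_\Sigma\ge g(y_i,e_i)-C$. Since $g$ is Lipschitz, $\Xi\ge\mathcal I(\mathbf e)-C\varepsilon r-O(1)$.

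In both cases $\Xi\ge(\nu_M-C\varepsilon)r-O(1)$. The variable $\Xi^2$ is chi-squared with at most $LMd$ degrees of freedom. A union bound thus certifies the exponent $(\nu_M-C\varepsilon)_+^2r^2/2-o(r^2)$. Let $\varepsilon\to0$. $\blacksquare$

The value $\nu_M$ depends on neither $\lambda$ nor $\bar w$. By Theorems 1 and 2, $\nu_M^2$ has order $M$ when $\rho_*<1$, has order $\sqrt M$ for the LQR pad with $N\ge2$, and stays bounded when $\rho_*>1$.

### E. Explicit Radius Requirement

**Corollary 1 (Smallest Certifiable Radius).** *Fix $\bar w$, and let $r_1$ be the lower limit on $r$ in the relevant theorem. For $T\ge2$ and $1/T\le\delta\le1/2$, put*
$$r^*=\inf\{r\ge r_1:\mathbb P(\tau_r\le T)\le\delta\}.$$

*(a) If $\rho_*<1$, then $r^*\asymp1+M^{-1/2}\sqrt{\log T}$.*

*(b) For the LQR pad with $N\ge2$,*
$$r^*\asymp1+\min\big\{M^{-1}\log T,\ M^{-1/4}\sqrt{\log T}\big\},$$
*and no other pad gives a smaller order.*

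*(c) Under all hypotheses of Theorem 2(ii), $r^*\asymp\sqrt{\log T}$ for $M\le c\log T$, whereas $r^*=r_1$ for $M\ge C\log T$.*

*Proof.* Let $\Lambda$ be $Mr^2$, $Mr+\sqrt M r^2$ or $M+r^2$, respectively. The certificates show that $\Lambda\ge C\log T$ is sufficient. Conversely, $\mathbb P(\tau_r\le T)\le1/2$ implies $\mathbb E\tau_r\ge T/2$, so the upper bounds force $\Lambda\ge c\log T$. Solve for $r$. $\blacksquare$

The model of [1] also bounds the applied input. Saturation restores infinite-horizon invariance only for plants that every bounded controller keeps bounded.

**Proposition 1 (Saturated Inputs).** *Suppose that the warm start is bounded and that the input passes through a bounded measurable map equal to the identity near zero. Fix $M$ and $\bar w$. If $\rho(A)<1$, then $\tau_r=\infty$ for all large $r$. If $\rho(A)\ge1$, then $\mathbb E\tau_r<\infty$ for every $r$.*

*Proof.* The first claim follows from (1). For the second, let $\phi^*A=\mu\phi^*$ with $|\phi|=1$ and $|\mu|\ge1$. By stabilizability, there is a small input $u$ with $\eta=|\phi^*Bu|>0$. For one sign,
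$$|\phi^*(Ax_k\pm Bu)|^2\ge|\phi^*x_k|^2+\eta^2 .$$
Since $\bar U_k$ is bounded, there is a uniformly positive probability that $|w_k|\le\varepsilon$ and that all sampled first inputs are within $\varepsilon$ of this $\pm u$. If $|x_k|\le r$ and $\varepsilon=\varepsilon(r)$ is small, then $|\phi^*x|^2$ increases by at least $\eta^2/2$. A bounded number of such steps forces an exit, and (6) applies. $\blacksquare$

Thus the prediction of [1, Remark 10] fails for every plant with $\rho(A)\ge1$, including the double integrator studied there, even without process noise.

## IV. Analytical Examples

### A. Common Warm Starts

Let $N\ge2$, and suppose that $x=0$ and $|y|=h$. For a unit vector $u$, the plan with residual $(0,\dots,0,hu)$ costs no more than the nominal plan and leaves $x=0$. With the zero pad and no noise, (4) gives the next residual
$$(0,\dots,0,\,hu,\,hH^{1/2}KBH^{-1/2}u).$$
Repeating this step shows that
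$$\rho_*^2\ge1+\|H^{1/2}KBH^{-1/2}\|^2 .$$
The zero pad therefore has $\rho_*>1$ whenever $KB\ne0$, however stable the plant is. For the pad that repeats the last input, the same bound holds with $I+KB$ in place of $KB$.

For the LQR pad, this construction gives $\rho_*\ge1$. Along any noise-free descent sequence, $|y|$ does not increase and $x$ stays bounded, so $\rho_*=1$.

Now mix the LQR-padded shift, with weight $\alpha\in[0,1)$, and the optimal plan at the predicted next state, with weight $1-\alpha$. Then $y_{k+1}=\alpha Sv_k+Fw_k$, and $\rho_*\le\max\{\alpha,\rho(A_{\rm cl})\}<1$. Any fixed amount of this mixing restores order $Mr^2$.

### B. A Stable Scalar Plant

For a scalar plant with a bounded warm start, Definition 2 gives
$$\rho_*=|A_{\rm cl}|+|BK|\Big(\sum_{i<N}A^{2i}\Big)^{1/2}.$$
Take $A=0.9$, $B=R=1$ and $Q=1.46$, so that $P=2$ and $K=0.6$. Fix $\bar w$, and take $\lambda$ small enough that each infinite-sample loop below is Schur.

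| Horizon | Warm start | $\rho_*$ | Order of $\log\mathbb E\tau_r$ |
|---|---|---|---|
| 1 | bounded | $0.9$ | $Mr^2$ |
| 2 | bounded | $0.3+0.6\sqrt{1.81}\approx1.107$ | $M+r^2$ |
| 2 | zero pad | at least $\sqrt{1.36}$ | $M+r^2$ |
| 2 | LQR pad | $1$ | $Mr+\sqrt M r^2$ |

Exact MPC applies the same feedback $u=-0.6x$ in all four rows. The LQR stability margin therefore does not determine even the form of the best exit bound.

### C. The Double Integrator

The benchmark of [1] has
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K\approx(0.5792,\ 1.5456).$$
With a bounded warm start, $\mathcal A_{-I}$ is block triangular with the diagonal block $A-2BK$. Since $\det(I+A-2BK)\approx-1.02<0$, this block has an eigenvalue below $-1$. Hence $\rho_*>1$ for every horizon.

Suppose that inputs are unsaturated, $\bar w$ is fixed and $\mathcal A_\Gamma$ is Schur. Lemma 5 and Theorem 2(ii) then give $\log\mathbb E\tau_r\asymp M$ throughout $r_0\le r\le\sqrt M$. Enlarging the region over this whole range improves the exponent by at most a constant factor.

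## V. Conclusion

For unconstrained linear-quadratic MPPI with fixed tuning, the mean exit time is finite even under bounded noise, and the warm start determines how it scales. For $N\ge2$, the best order of its logarithm that a shift can achieve is $Mr+\sqrt M r^2$. A linear warm start achieves $Mr^2$ when all sequences of cost-nonincreasing updates are uniformly exponentially stable. When such updates can produce exponential growth, the order is at most $M+r^2$.

## VI. Future Work

Theorems 1 and 2 concern rare events and identify their exponents only up to constants, including the constant multiplying $\bar w^2$. Numerically useful certificates would require sharper constants.

The classification of linear warm starts is also incomplete. The case $\rho_*=1$ is settled here only for the LQR pad. The case $\rho(\mathcal A_I)=1$, which includes the double integrator with a bounded warm start, remains open for $r\gg\sqrt M$.

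## References

[1] H.-J. Yoon and H. Kim, "Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems," arXiv:2607.04006.

[2] G. Williams, P. Drews, B. Goldfain, J. M. Rehg and E. A. Theodorou, "Information-theoretic model predictive control: Theory and applications to autonomous driving," *IEEE Trans. Robotics*, vol. 34, 2018.

[3] H.-J. Yoon and H. Kim, "Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions," arXiv:2607.06945.

[4] C. Lei, D. Nešić and Y. Pu, "Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees," arXiv:2611.22142.

[5] Y. Yan, "A hidden path: Stabilising MPPI via warm starts," arXiv:2612.40082.

[6] C. Pan, Z. Yi, J. Zhang, Z. Manchester, G. Qu and G. Shi, "Hybrid feedback sampling for sample-efficient model predictive control," arXiv:2608.19443.

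[7] J. Ito, K. Honda and Y. Wasa, "Exploration as feedback in model predictive path integral control," arXiv:2611.19252.

[8] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[9] D. A. Allan, C. N. Bates, M. J. Risbeck and J. B. Rawlings, "On the inherent robustness of optimal and suboptimal nonlinear MPC," *Systems & Control Letters*, vol. 106, 2017.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[11] B. Jung, "Exit times for multivariate autoregressive processes," *Stochastic Processes and their Applications*, vol. 123, 2013.

[12] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, vol. 22, 1960.

[13] N. E. Barabanov, "Lyapunov indicator of discrete inclusions. I," *Automation and Remote Control*, vol. 49, 1988.
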